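# How Nonlinear Must Independent Component Analysis Be? The Worst Case of Minimal Nonlinear Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) always has solutions, and the minimal nonlinear distortion (MND) principle selects the one whose outputs best reconstruct the data linearly. We ask how good this reconstruction is guaranteed to be. For whitened data in dimension $n$, we show that $n$ independent outputs can always explain $(2+o(1))\log n$ of the total variance $n$, and in general no more. For an arbitrary covariance matrix, $m$ independent components are worth about $\log m$ principal components in the worst case. With unlimited outputs, half of the variance can always be explained, and one half is optimal. Finally, we allow the outputs to have mutual information $t$. As $n$ and $t$ grow, the guarantee becomes $(1+o(1))\,n(1-e^{-2(t+2\log n)/n})$, which is the Gaussian rate–distortion curve shifted by $2\log n$ nats. Consequently, on the hardest data the MND objective has a phase transition at regularization parameter $1/2$.

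**Keywords:** nonlinear ICA, minimal nonlinear distortion, explained variance, Poisson process, rate–distortion

## 1. Introduction

Nonlinear independent component analysis (ICA) looks for a mapping that turns an observed random vector into one with independent components. Such mappings exist in abundance (Hyvärinen and Pajunen, 1999). To choose among them, Zhang and Chan (2008) introduced the minimal nonlinear distortion (MND) principle. It scores a solution by the mean square error of the best linear reconstruction of the observations from the outputs.

The existence theorem does not say how small this error can be made. It vanishes for linear mixtures. For other data, one might hope that the enormous supply of solutions always contains a roughly linear one. If so, a small distortion would say little about the data. We therefore ask: *how much of the variance of an arbitrary distribution can independent components explain linearly, and how much more is gained by tolerating some dependence?*

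For whitened data in dimension $n$, the answer trivially lies between $1$ and $n$, and we know of no earlier improvement on either bound. Table 1 gives the answer with sharp leading constants.

| Outputs and data | Guaranteed explained variance | Hardest data |
|---|---|---|
| $n$ independent outputs | $2\log n$ | multivariate Student $t$ |
| the same, for data whose norm concentrates at $\sqrt n$ | $4\log n$ | about $n^2$ clusters |
| $n$ outputs with mutual information at most $t$, $t\to\infty$ | $n(1-e^{-2(t+2\log n)/n})$ | about $n^2$ clusters |
| any number of independent outputs | $n/2$ | $2n$ clusters |

Table 1: Worst-case values for whitened data, up to a factor $1+o(1)$.

Section 2 formulates the problem and reviews related work. Section 3 treats independent outputs, and Section 4 treats dependent outputs and the regularized objective. The proofs are in the appendices.

## 2. The Least Achievable Nonlinear Distortion

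In this section we define the quantities to be studied, and show that the separation system may be randomized without changing them.

### 2.1 Explained Variance

Throughout, the observation $x\in\mathbb R^n$ has zero mean, finite second moments and a density. It is *white* if $E\{xx^T\}$ is the identity. For a square-integrable output $y=(y_1,\dots,y_m)$, put

$$V(x,y)=\sum_{i=1}^m\frac{\|E\{xy_i\}\|^2}{\operatorname{var}(y_i)},\qquad R_{MSE}=E\|x\|^2-V(x,y). \tag{1}$$

Constant outputs contribute zero. This $R_{MSE}$ is the regularizer minimized by Zhang and Chan (2008, Eq. 6). For uncorrelated outputs, it is the error of the best affine reconstruction of $x$ from $y$, and $V$ is the explained variance. The MND objective is

$$J=I(y)+\lambda R_{MSE}. \tag{2}$$

Here $I(y)$ is the Kullback–Leibler divergence of the law of $y$ from the product of its marginals. Logarithms are natural unless a base is shown.

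Taking suprema over measurable separation systems $G$, define

$$V^{(m)}(x)=\sup\{V(x,G(x)):\ G:\mathbb R^n\to\mathbb R^m,\ I(G(x))=0\},$$

$$V_t(x)=\sup\{V(x,G(x)):\ G:\mathbb R^n\to\mathbb R^n,\ I(G(x))\le t\},\qquad v_n(t)=\inf_{x\text{ white}}V_t(x).$$

Thus $n-v_n(0)$ is the worst-case value of the minimal nonlinear distortion.

The letter $g$ denotes a standard Gaussian vector. Let $M_m=E\max_{j\le m}g_j^2$ and $\mu_m=E\max_{j\le m}|g_j|$. Recall that $M_m\le2\log m+2$ and that $M_m\sim\mu_m^2\sim2\log m$.

### 2.2 With Randomized Separation Systems

It is easier to construct a joint law of $(x,y)$ than a mapping. The following version of a standard fact from optimal transport shows that this suffices.

**Lemma 1** *Let $y$ be any square-integrable vector jointly distributed with $x$, and let $\varepsilon>0$. There is a mapping $G$, one-to-one outside a null set, with $I(G(x))\le I(y)$ and $V(x,G(x))\ge V(x,y)-\varepsilon$. If the components of $y$ are uncorrelated, so are those of $G(x)$.*

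*If $m=n\ge2$ and some diffeomorphism $\mathbb R^n\to(0,1)^n$ makes $x$ uniform, then $G$ can be chosen to be a diffeomorphism.*

See Appendix A for a proof.

### 2.3 Relation to Previous Works

Zhang and Chan (2008) analyzed which solution MND selects for particular families of mixtures. The closest quantitative work is that of Buchholz and Schölkopf (2024), who proved approximate identifiability for small perturbations of a linear mixture. Both assume a structured or nearly linear model, whereas we ask how near to linear the best model must be.

Gunsilius and Schennach (2023) constructed independent nonlinear components by optimal transport to a Gaussian. Lyu and Simoncelli (2009) did so radially for elliptical laws, on which linear ICA fails. Painsky and Tishby (2018) studied how much correlation between two vectors survives Gaussianization. Laplante et al. (2026) and Jha et al. (2026) used the Wasserstein distance to the Gaussian for linear ICA. To our knowledge, none of these works bounds Eq. 1 over all independent outputs.

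Our proofs borrow several ideas.

- Representing a sample by the first point of a Poisson process is the device of Li and El Gamal (2018). Comparisons between disjointly supported and independent variables go back at least to Johnson and Schechtman (1989).
- The last step of Appendix E is a Poisson form of the bound on expected maxima of Hartley and David (1954).
- Lemma 6 is a soft covering estimate in the tradition of Wyner (1975).
- Appendix G combines cross-polytope hashing (Andoni et al., 2015) with the collision argument of the leftover hash lemma (Impagliazzo et al., 1989).
- Appendix F uses a simple case of the uniform Wasserstein bounds studied by Bartl and Mendelson (2022), which we prove directly.

## 3. Investigation of Independent Outputs

We first obtain bounds that hold in every dimension, and then determine the sharp constants.

### 3.1 For a Given Number of Outputs

The problem turns out to be related to clustering. Define

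$$Q_m(x)=\sup_{\|w_1\|=\dots=\|w_m\|=1}E\max_{j\le m}\langle w_j,x\rangle^2 .$$

This is the energy retained when each observation is projected onto the nearest of $m$ optimally placed lines.

**Lemma 2** *(a) Every $x$ satisfies $V^{(m)}(x)\ge\frac12Q_m(x)$.*

*(b) If $x=\omega z$, where the scalar $\omega>0$ is independent of $z$ and $E\omega^2=1$, then $V^{(m)}(x)\le(1+\sqrt m\,E\omega)^2\,Q_m(z)$.*

See Appendix B for a proof. When the channels share a strongly fluctuating scale, $E\omega$ is small, and independent components do essentially no better than clustering.

**Theorem 1** *(a) For every $n$, $\ \frac12M_n\le v_n(0)\le M_n$.*

*(b) Let $\Sigma$ have eigenvalues $\ell_1\ge\dots\ge\ell_n>0$. For $m\ge1$ put $d=\min\{n,1+\lfloor\log_2m\rfloor\}$. Then*

$$\frac1\pi\sum_{i\le d}\ell_i\ \le\ \inf_{E\{xx^T\}=\Sigma}V^{(m)}(x)\ \le\ 4\sum_{i\le d}\ell_i .$$

See Appendix C for a proof. Uncorrelated outputs can explain the sum of the $m$ largest eigenvalues. In the worst case, requiring independence replaces $m$ by its logarithm. The upper bounds come from multivariate Student $t$ laws whose degrees of freedom decrease to $2$.

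### 3.2 For Whitened Data in High Dimension

We now remove the factor $1/2$ from Theorem 1(a). Let $\beta(x)=E\|x\|/\sqrt n$. For white $x$ this lies in $(0,1]$, and it is close to $1$ exactly when $\|x\|/\sqrt n$ is close to $1$ in mean square.

**Theorem 2** *There is a sequence $\varepsilon_n\to0$ such that every white $x\in\mathbb R^n$ satisfies*

$$V_0(x)\ge\big(\max\{2+\beta(x)^2,\ 4\beta(x)^2\}-\varepsilon_n\big)\log n .$$

*In particular, $v_n(0)=(2+o(1))\log n$.*

See Appendix D for a proof. The construction uses two kinds of outputs. Sparse outputs capture the rare large observations, and Gaussian outputs recover what the sparse ones lose on typical observations.

The bound is sharp at both ends of the range of $\beta$. The examples of Theorem 1 show this for $\beta\to0$, and Lemma 3 below shows it for $\beta\to1$.

### 3.3 For an Unlimited Number of Outputs

By Theorem 1(b), exponentially many outputs may be needed to explain a fixed fraction of the variance of white data. Even an unlimited number may leave half of it unexplained.

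**Theorem 3** *Every $x$ satisfies $\sup_mV^{(m)}(x)\ge\frac12E\|x\|^2$. There is a white mixture of $2n$ Gaussians in $\mathbb R^n$ for which*

$$\sup_mV^{(m)}(x)\le\big(\tfrac12+O(n^{-1/6})\big)\,n .$$

See Appendix E for a proof. In particular, the constant in Lemma 2(a) cannot be improved.

## 4. Investigation of Dependent Outputs

The objective in Eq. 2 does not enforce exact independence. In this section we find how much linearity a given amount of dependence buys.

### 4.1 The Trade-off between Dependence and Distortion

Write $\phi(t)=n(1-e^{-2t/n})$. We first give a light-tailed distribution that is hard at every level of dependence.

**Lemma 3** *Let $n$ be large and $N=\lceil n^2\log n\rceil$. There is a white mixture $x^\circ$ of $N$ Gaussians, with $\beta(x^\circ)\to1$, such that every $y=G(x^\circ)\in\mathbb R^n$ satisfies*

$$\sqrt{V(x^\circ,y)}\le\sqrt{\phi\big(I(y)+\log N\big)}+C, \tag{3}$$

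*where $C$ is an absolute constant.*

See Appendix F for a proof. Once the allowed dependence tends to infinity, however slowly, no distribution is asymptotically harder.

**Theorem 4** *Every white $x$ satisfies $V_t(x)\ge\phi(t)$ for all $t\ge0$. For every sequence $t_n\to\infty$,*

$$v_n(t_n)=(1+o(1))\;n\Big(1-e^{-2(t_n+2\log n)/n}\Big).$$

*Both statements remain true if the outputs are required to be uncorrelated.*

See Appendix G for a proof. Comparison with Theorem 2 shows that the first few nats are unusually valuable: any budget with $1\ll t_n\ll\log n$ doubles the guarantee, from $2\log n$ to $4\log n$. More generally, for $1\ll t_n\ll n$ the guarantee is asymptotic to $4\log n+2t_n$, so a further nat buys two units of variance.

### 4.2 Effect of the Regularization Parameter

This exchange rate makes $\lambda=1/2$ a critical value.

**Corollary 1** *Fix $\lambda>0$. The supremum of $\frac1n\inf_GJ$ over white $x$ converges to $\lambda$ if $\lambda\le\frac12$, and to $\frac12(1+\log2\lambda)$ otherwise. It is asymptotically attained by $x^\circ$, for which the following hold.*

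*(a) If $\lambda<\frac12$, every output with $J\le\lambda n$ has $I(y)\le\lambda V$ and $V\le\frac{4+o(1)}{1-2\lambda}\log n$.*

*(b) If $\lambda>\frac12$, every output with $J\le\inf J+o(n)$ has $I(y)\sim\frac n2\log2\lambda$ and $R_{MSE}\sim\frac n{2\lambda}$.*

See Appendix G for a proof. Every exact ICA solution has $J\le\lambda n$, so part (a) covers every output at least as good as one of them. On these data, the optimal outputs are far from linear below the critical value and far from independent above it. The schedule of Zhang and Chan (2008), which lowers $\lambda$ from $5$ to $0.01$, passes through both regimes.

#### 4.2.1 Remark

The results have three limits.

1. For fixed $t>0$ we determine $v_n(t)$ only within a factor of two: it lies between $(2-o(1))\log n$ and $(4+o(1))\log n$.
2. For correlated outputs, Lemma 3 concerns the regularizer in Eq. 1, which then differs from the multiple regression error.
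3. The mappings of Lemma 1 may oscillate rapidly. Eq. 2 does not penalize this, but a smoothness regularizer would. The upper bounds on $V$ hold under any restriction on $G$.

## 5. Conclusion

We have given a sharp quantitative form of the existence theorem for nonlinear ICA, with nonlinearity measured as in the MND principle. Independent components always exist, but $n$ of them may explain only $2\log n$ of $n$ units of variance. Guaranteeing a fixed fraction requires exponentially many independent outputs or, with $n$ outputs, mutual information of order $n$. A nearly independent solution of small distortion therefore reveals a real property of the population distribution, since no amount of flexibility in the separation system produces one for all data.

## Appendix A. Proof of Lemma 1

**Proof.** Add independent Gaussian noise of small variance to each $y_i$. This changes $V$ arbitrarily little and preserves uncorrelatedness. By data processing, it does not increase $I(y)$. Now both $x$ and $y$ have densities.

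Partition their spaces into cubes $B_a$ and $B'_b$ of diameter $h$, and let $p_{ab}=P(x\in B_a,y\in B'_b)$. Split each $B_a$ into sets $B_{ab}$ of $x$-probability $p_{ab}$, and each $B'_b$ into sets $B'_{ab}$ of $y$-probability $p_{ab}$. Atomless standard measure spaces of equal mass are isomorphic, so we can let $G$ map each $B_{ab}$ isomorphically onto $B'_{ab}$.

Then $G(x)$ has the law of $y$, and the pair of cubes containing $(x,G(x))$ has the same law as the pair containing $(x,y)$. Hence $E\{xG_i(x)\}=E\{xy_i\}+O(h)$, which proves the first assertion.

For the second, let $\Phi$ make $x$ uniform. Because of the added noise, the successive conditional distribution functions of $y$ form a diffeomorphism $\Psi:\mathbb R^n\to(0,1)^n$. The mapping $\Psi\circ G\circ\Phi^{-1}$ preserves volume. For $n\ge2$, every such mapping of the cube is an $L^2$ limit of volume-preserving diffeomorphisms $H_k$ (Brenier and Gangbo, 2003). The vectors $\Psi^{-1}(H_k(\Phi(x)))$ all have the law of $y$ and converge to $G(x)$ in probability, hence in $L^2$. (Q.E.D.)

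From now on we construct randomized outputs without further comment, and pad them with constants if there are too few. We often use the following consequence of the Cauchy–Schwarz inequality. For any vectors $w_i$,

$$V(x,y)\ge\frac{\big(\sum_iE\{\langle w_i,x\rangle y_i\}\big)^2}{\sum_i\|w_i\|^2\operatorname{var}(y_i)}. \tag{4}$$

## Appendix B. Proof of Lemma 2

We first show how to turn a cluster label into independent outputs.

**Lemma 4** *Let $(U,K,F)$ be jointly distributed with $x$, where $U$ is uniform on $(0,1)$, $K\in\{1,\dots,m\}$ and $EF^2<\infty$. From $(U,K,F)$ and independent randomness one can generate independent $y_1,\dots,y_m$ with*

$$\operatorname{var}(y_j)=E\{(1-U)F^2\,1_{K=j}\},$$

$$E\{xy_j\}=E\{x(1-U)F\,1_{K=j}\}+E\{xF'\,1_{K'=j}1_{U'>U}\}. \tag{5}$$

*Here $(U',K',F')$ is a copy of $(U,K,F)$ independent of $(x,U,K,F)$.*

**Proof.** Let $P$ be the law of $(U,K,F)$, and consider a Poisson process with intensity $P(du,dk,df)/(1-u)$. We use the Mecke and Campbell formulas (Last and Penrose, 2018).

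The probability that no point has first coordinate below $u$ is $1-u$. So the point with the smallest first coordinate has law $P$. Given this point, the others form a Poisson process with the same intensity, restricted to larger first coordinates. We may therefore generate the process with $(U,K,F)$ as its first point.

Let $y_j$ be the sum of $(1-u)f$ over all points with $k=j$. It converges absolutely because $E|F|<\infty$. The $y_j$ depend on disjoint parts of the process, so they are independent. Their variances are the integrals of $(1-u)^2f^21_{k=j}$ against the intensity. Conditioning on $(x,U,K,F)$ and separating the first point from the rest gives Eq. 5. (Q.E.D.)

**Proof of Lemma 2.** (a) Given unit vectors $w_j$, let $K$ maximize $|\langle w_j,x\rangle|$, let $F=\langle w_K,x\rangle$, and take $U$ independent of $x$. The last term of Eq. 5 vanishes because $Ex=0$. Eq. 4 gives $V\ge(\frac12EF^2)^2/(\frac12EF^2)=\frac12EF^2$.

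(b) Let the $y_i$ be independent and standardized. Write $E\{xy_i\}=a_iw_i$ with $a_i\ge0$ and $\|w_i\|=1$, so that $V=\sum_i a_i^2$. Put

$$X=\max_i|\langle w_i,x\rangle|,\qquad Y=\sum_ia_i|y_i|,\qquad Q=Q_m(z).$$

Then $EX^2\le Q$, $EX\le\sqrt Q\,E\omega$ and $EY\le\sqrt{mV}$. Independence gives $\operatorname{var}(Y)\le V$. Therefore

$$V=\sum_ia_iE\{\langle w_i,x\rangle y_i\}\le EX\,EY+\operatorname{cov}(X,Y)\le\sqrt{QV}\,(\sqrt m\,E\omega+1).$$

(Q.E.D.)

## Appendix C. Proof of Theorem 1

**Proof.** *Lower bounds.* Let $w_1,\dots,w_n$ be a uniformly random orthonormal basis. For fixed $x$, the coordinates $\langle w_j,x\rangle$ have the joint law of $\|x\|g_j/\|g\|$. Since $\|g\|$ is independent of $g/\|g\|$, for $m\le n$ we have

$$E_w\max_{j\le m}\langle w_j,x\rangle^2=M_m\frac{\|x\|^2}n,\qquad E_w\max_{j\le m}|\langle w_j,x\rangle|\ge\mu_m\frac{\|x\|}{\sqrt n}. \tag{6}$$

Thus $Q_n(x)\ge M_n$ for white $x$.

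For (b), let $\Pi$ project onto the leading $d$ eigenvectors, and take a random orthonormal basis of its range. The unit vectors $d^{-1/2}\sum_{j\le d}\pm w_j$ lie on $2^{d-1}\le m$ lines. The largest squared projection onto these lines is $(\sum_j|\langle w_j,x\rangle|)^2/d$. Its mean over the basis is

$$\|\Pi x\|^2\,E\Big(\sum_{j\le d}|g_j|\Big)^2\Big/d^2\ \ge\ \frac2\pi\|\Pi x\|^2 .$$

Lemma 2(a) now gives both lower bounds.

*Upper bounds.* In Lemma 2(b) take $z=\Sigma^{1/2}g$ and $\omega^2=(\nu-2)/\chi^2_\nu$. Then $E\omega^2=1$, and $E\omega\to0$ as $\nu\downarrow2$. It remains to bound $Q_m(z)$.

Šidák (1967) proved that centered jointly Gaussian variables satisfy $P(\max_j|\xi_j|\le h)\ge\prod_jP(|\xi_j|\le h)$. So $Q_m(g)\le M_m$, which proves (a).

Part (b) is trivial if $d=n$. Otherwise, each unit vector $w$ satisfies $\langle w,z\rangle^2\le\|\Pi z\|^2+\langle w',z\rangle^2$ for some unit $w'\in\ker\Pi$ depending only on $w$. By the same inequality of Šidák, $Q_m(z)\le\sum_{i\le d}\ell_i+\ell_{d+1}M_m$. Finally, $m\le2^d-1$ implies $M_m\le2\log m+2\le3d$. (Q.E.D.)

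## Appendix D. Proof of Theorem 2

Fix $\delta\in(0,1/20)$, and put

$$r=\|x\|/\sqrt n,\qquad \eta=n^{-\delta},\qquad \kappa=n^{4\delta-2}.$$

All asymptotic statements are for fixed $\delta$ and are uniform over white $x$. The first lemma says that either clustering already does very well, or the direction of $x$ is widely spread.

**Lemma 5** *For large $n$, either $V_0(x)\ge n^\delta/2$, or there is a function $\bar r$ of $x$ with values in $\{0,\delta,2\delta,\dots\}$ and the following properties.*

*(i) $\bar r\le r$ and $E(r-\bar r)^2\le4\delta^2$.*

*(ii) Let $u=x/\|x\|$ if $\bar r>0$, and $u=0$ otherwise. For every unit vector $w$,*

$$E\{\bar r^2\,1_{|\langle w,u\rangle|>\eta}\}\le\kappa,\qquad P(|\langle w,u\rangle|>\eta)\le\kappa. \tag{7}$$

**Proof.** Give a set $B$ the weight $E\{r^21_{x\in B}\}$. Successively choose cones $\{x:|\langle w,x\rangle|>\eta\|x\|\}$, each of which adds more than $n^{3\delta-2}$ to the weight of the union. Stop when the union has weight at least $n^{3\delta-1}$, or when no such cone remains. At most $n$ cones are chosen.

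In the first case $Q_n(x)\ge\eta^2n\cdot n^{3\delta-1}=n^\delta$, and Lemma 2(a) applies.

In the second case let $\bar r=0$ on the union and $\bar r=\delta\lfloor r/\delta\rfloor$ elsewhere. Then $E(r-\bar r)^2\le\delta^2+n^{3\delta-1}$. The two quantities in Eq. 7 are at most $n^{3\delta-2}$ and $\delta^{-2}n^{3\delta-2}$, respectively. (Q.E.D.)

The second lemma says that a widely spread direction can be hidden in Gaussian noise.

**Lemma 6** *Let $u$ be independent of $g$, with $\|u\|\in\{0,1\}$, and let $b\ge0$. Suppose that $P(|\langle w,u\rangle|>\eta)\le e^{-b^2/2}$ for all unit $w$. Then the divergence $D$ of the law of $bu+g$ from that of $g$ is at most $\eta b(b+1)+b+2$.*

**Proof.** Let $u'$ be an independent copy of $u$. The density ratio is

$$L(z)=E_{u'}\exp\big(b\langle u',z\rangle-b^2\|u'\|^2/2\big),$$

and $D=E\log L(bu+g)$. The event $u=0$ contributes at most $0$, by Jensen's inequality.

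Now fix a unit $u$, and write $\zeta=\langle u,bu+g\rangle=b+\xi$ with $\xi$ standard normal. Put $\rho=\langle u,u'\rangle$. Averaging over the part of $g$ orthogonal to $u$, and splitting according to whether $|\rho|\le\eta$, gives

$$E\{L(bu+g)\mid u,\zeta\}=E_{u'}e^{b\rho\zeta-b^2\rho^2/2}\le e^{\eta b|\zeta|}+e^{-b^2/2}e^{\zeta^2/2}.$$

The logarithm of the right side is at most $\log2+\eta b|\zeta|+b|\xi|+\xi^2/2$. Apply Jensen's inequality and take expectations. (Q.E.D.)

**Proof of Theorem 2.** We may assume the second alternative of Lemma 5.

*Step 1: Gaussian outputs independent of a label.* Let $Z$ be a discrete function of $x$, and let $\theta\in[\kappa,1]$. Suppose that the values of $Z$ with probability below $\theta$ have total probability $o(1)$. Set $b^2=2\log(\theta/\kappa)$, and take $g$ independent of $x$.

Condition on a value of $Z$. If its probability is at least $\theta$, then Eq. 7 and Lemma 6 bound the conditional divergence of $bu+g$ from $g$ by $O(\sqrt{\log n})$. For any other value, convexity bounds it by $b^2/2$. The average divergence is thus $o(\log n)$.

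A law at divergence $D$ from the standard Gaussian can be coupled to it with mean square distance at most $2D$ (Talagrand, 1996). Applying this given each value of $Z$, we obtain a standard Gaussian vector $z$, independent of $Z$, with $E\|z-bu-g\|^2=o(\log n)$. Hence

$$E\langle x,z\rangle\ge\sqrt n\,\big(bE\bar r-o(\sqrt{\log n})\big).$$

Eq. 4 with the coordinate vectors gives

$$V(x,z)\ge b^2(E\bar r)^2-o(\log n). \tag{8}$$

Taking $Z$ constant and $\theta=1$ yields

$$V_0(x)/\log n\ge(4-8\delta)(E\bar r)^2-o(1). \tag{9}$$

*Step 2: sparse outputs.* Let $m=\lceil n/\log n\rceil$. Let $U$ be the upper quantile rank of $\bar r$, with ties broken by independent randomness. Then $U$ is uniform, and $\bar r=q(U)$ for a nonincreasing function $q$. Put $a=E\{(1-U)\bar r^2\}$.

By Eq. 6 and $r\ge\bar r$, there are unit vectors $w_1,\dots,w_m$ with

$$E\{(1-U)\,\bar r\max_j|\langle w_j,x\rangle|\}\ge a\mu_m .$$

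Let $K$ be the maximizing index, and let $\sigma\in\{\pm1\}$ be the sign of $\langle w_K,x\rangle$. Apply Lemma 4 with $F=\sigma\bar r$.

The variances of the outputs sum to $a$. The last term of Eq. 5 changes $\sum_jE\{\langle w_j,x\rangle y_j\}$ by at most $E|\langle w_{K'},x\rangle F'|$. This is at most $1$, because $x$ is white and independent of $(K',F')$. Eq. 4 gives

$$V(x,y)\ge\frac{(a\mu_m-1)_+^2}{a}\ge a\mu_m^2-2\mu_m=(2a-o(1))\log n. \tag{10}$$

*Step 3: combining the outputs.* Take $Z=(\bar r,K,\sigma)$ and $\theta=n^{-1-2\delta}$. There are $O(n^{1+\delta})$ labels with $\bar r\le n^\delta$, and $P(\bar r>n^\delta)\le n^{-2\delta}$. So Step 1 applies, with $b^2=(2-12\delta)\log n$.

The vector $y$ is generated from $Z$ and randomness that we take independent of $(x,z)$. Since $z$ is independent of $Z$, all components of $(y,z)$ are independent. Discard the $m$ components of $z$ that contribute least to Eq. 1. This leaves $n$ outputs and loses at most a fraction $m/n=o(1)$ of $V(x,z)$.

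Since $q$ is nonincreasing,

$$(E\bar r)^2=2\int_0^1q(s)\int_0^sq(s')\,ds'\,ds\ge2\int_0^1s\,q(s)^2\,ds=2E\bar r^2-2a .$$

Adding Eqs. 8 and 10 therefore gives

$$V_0(x)/\log n\ge2E\bar r^2+(1-12\delta)(E\bar r)^2-o(1). \tag{11}$$

By Lemma 5(i), $E\bar r^2\ge(1-2\delta)^2$ and $|E\bar r-\beta(x)|\le2\delta$. As $\delta$ is arbitrary, Eqs. 9 and 11 prove the lower bound. The matching upper bound on $v_n(0)$ is Theorem 1(a). (Q.E.D.)

## Appendix E. Proof of Theorem 3

**Proof.** As the lines become dense, $Q_m(x)\to E\|x\|^2$. So the lower bound follows from Lemma 2(a).

For the upper bound, let $e$ be uniform on the $2n$ signed coordinate vectors, and let $x=\sqrt{n-1}\,e+g/\sqrt n$ with $g$ independent of $e$. Fix independent standardized $y_1,\dots,y_m$. Since $\sqrt{V(\cdot,y)}$ is the norm of an orthogonal projection, $\sqrt{V(x,y)}\le\sqrt{nV(e,y)}+1$. It suffices to show that $s^2:=V(e,y)\le\frac12+O(n^{-1/6})$.

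Put $a_{ik}=E\{e_ky_i\}$ and $L_k=\sum_ia_{ik}y_i$. Bessel's inequality, applied to $(y_i)$ and to $(\sqrt n\,e_k)$, gives

$$\sum_ia_{ik}^2\le\frac1n,\qquad\sum_ka_{ik}^2\le\frac1n .$$

In particular $s\le1$. Also $s^2=E\langle e,L\rangle\le E\max_k|L_k|$.

*Step 1: only the largest summand matters.* Let $\tau=n^{-1/3}$ and $B_{ik}=a_{ik}y_i1_{|a_{ik}y_i|>\tau}$. Then $\sum_iE|B_{ik}|\le1/(n\tau)$. Write

$$L_k=S_k+\sum_i(B_{ik}-EB_{ik}).$$

Here $S_k$ is a sum of independent centered terms, each bounded by $2\tau$, with total variance at most $1/n$. Thus $ES_k^4\le3/n^2+4\tau^2/n$, and

$$E\max_k|S_k|\le(3/n+4\tau^2)^{1/4}=O(n^{-1/6}).$$

Put $Y_i=(\sum_ka_{ik}^2)^{1/2}|y_i|$. Nonnegative numbers satisfy $(\sum_i b_i)^2\le\max_i b_i^2+2\sum_{i\ne j}b_ib_j$. Hence

$$\max_k\sum_i|B_{ik}|\le\max_iY_i+\Big(2\sum_k\sum_{i\ne j}|B_{ik}B_{jk}|\Big)^{1/2}.$$

By independence, the last term has mean at most $\sqrt{2n}/(n\tau)=O(n^{-1/6})$. We conclude that $s^2\le E\max_iY_i+O(n^{-1/6})$.

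*Step 2: the expected maximum.* The $Y_i$ are independent, with $EY_i^2\le1/n$ and $\sum_iEY_i^2=s^2$. Let $p_i(h)=P(Y_i>h)$ and $\Lambda(h)=\sum_ip_i(h)$. Markov's inequality gives $\sum_ip_i(h)^2\le1/(nh^4)$. Since $\prod_ie^{-p_i}-\prod_i(1-p_i)\le\sum_ip_i^2$,

$$P(\max_iY_i>h)\le1-e^{-\Lambda(h)}+\min\{1,1/(nh^4)\}.$$

The last term has integral $O(n^{-1/4})$ over $h>0$. Let $f(v)$ be the length of the interval $\{h>0:\Lambda(h)>v\}$. Then $\int_0^\infty f^2=\int_0^\infty2h\Lambda(h)\,dh=s^2$, and by Cauchy–Schwarz

$$\int_0^\infty(1-e^{-\Lambda(h)})\,dh=\int_0^\infty e^{-v}f(v)\,dv\le\frac s{\sqrt2}\le\frac{s^2}2+\frac14 .$$

Together with Step 1, this gives $s^2\le\frac12+O(n^{-1/6})$. (Q.E.D.)

## Appendix F. Proof of Lemma 3

**Proof.** *Step 1: all projections are nearly Gaussian.* Draw independent standard Gaussian points $z_1,\dots,z_N\in\mathbb R^n$. For a unit vector $w$, let $\Delta(w)$ be the quadratic Wasserstein distance between the empirical law of the $\langle w,z_k\rangle$ and $N(0,1)$.

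For a law on the line with a finite sixth moment, the expected squared distance to its empirical law is $O(N^{-1/2})$ (Fournier and Guillin, 2015, Theorem 1). So $E\Delta(w)=O(n^{-1/2})$. Moreover, $\Delta(w)$ is an $N^{-1/2}$-Lipschitz function of the projections. By Gaussian concentration, it exceeds its mean by $2/\sqrt n$ with probability at most $e^{-2N/n}\le n^{-2n}$.

Take a union bound over an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^n$ points. With probability tending to $1$, the matrix with rows $z_k$ also has norm at most $2\sqrt N$, which makes $\Delta$ $2$-Lipschitz in $w$. We can therefore fix points such that

$$\varepsilon:=\sup_w\Delta(w)=O(n^{-1/2}),\qquad \max_k\big|\|z_k\|/\sqrt n-1\big|=o(1).$$

The second property follows from Gaussian concentration and a union bound over $k$.

Let $Z$ be uniform on $\{1,\dots,N\}$, and let $c$ and $\Gamma$ be the mean and covariance of $z_Z$. The Wasserstein distance bounds differences of means and of standard deviations. Hence $\|c\|\le\varepsilon$, and the eigenvalues of $\Gamma^{1/2}$ are within $\varepsilon$ of $1$. With $g$ independent of $Z$, define

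$$x^\circ=\sqrt{1-1/n}\;\Gamma^{-1/2}(z_Z-c)+g/\sqrt n .$$

This vector is white, and $\beta(x^\circ)\to1$. For each unit $w$, the optimal coupling generates a standard normal variable $\xi_w$ from $Z$ and independent randomness, such that

$$E(\langle w,x^\circ\rangle-\xi_w)^2\le C^2/n. \tag{12}$$

*Step 2: the outputs share an information budget.* Standardize the nonconstant outputs, and let $t_i=I(Z;y_i)$. The divergence from a product measure is at least the sum of the marginal divergences. Therefore

$$\sum_it_i\le E\,D\Big(P_{y|Z}\,\Big\|\,\prod_iP_{y_i}\Big)=I(Z;y)+I(y)\le\log N+I(y).$$

Let $w_i$ be the direction of $E\{x^\circ y_i\}$, and let $\rho_i=E\{\xi_{w_i}y_i\}$. Then $\rho_iy_i$ estimates $\xi_{w_i}$ with mean square error $1-\rho_i^2$. The Gaussian rate–distortion bound (Cover and Thomas, 2006) and data processing give

$$-\tfrac12\log(1-\rho_i^2)\le I(\xi_{w_i};y_i)\le t_i .$$

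By Eq. 12, $\|E\{x^\circ y_i\}\|\le(1-e^{-2t_i})^{1/2}+C/\sqrt n$. The triangle inequality in $\mathbb R^n$ and the concavity of $1-e^{-2t}$ now give Eq. 3. (Q.E.D.)

## Appendix G. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Since $\phi$ is concave and $\phi(0)=0$, we have $\phi(ct)\le c\phi(t)$ for $c\ge1$. The upper bound follows from Lemma 3, because $\log N\sim2\log n$ and $\phi(2\log n)\to\infty$.

For the first assertion, take $y=bx+g$ with $g$ independent of $x$. These outputs are uncorrelated, and $V=nb^2/(1+b^2)$. Each has differential entropy at most $\frac12\log(2\pi e(1+b^2))$, and their joint entropy is at least that of $g$. So $I(y)\le\frac n2\log(1+b^2)$, which gives $V_t(x)\ge\phi(t)$.

This proves the asymptotic lower bound when $t_n/\log n\to\infty$. Passing to subsequences, we may now assume that $t=t_n\le L\log n$ for a constant $L$. Fix $\delta$ and use the notation of Appendix D. We may again assume the second alternative of Lemma 5.

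*Step 1: hashing the direction.* Put

$$T=(1-\delta)t+\log(1/\kappa),\qquad k=\lceil8(L+2)/\delta\rceil,\qquad m=\lfloor e^{T/k}/2\rfloor .$$

Then $k$ is constant, $m\to\infty$, $m\le n^{\delta/8}$, $(2m)^k\le e^T$ and $k\mu_m^2\sim2T$.

Draw independent standard Gaussian vectors $w_{lj}\in\mathbb R^n$ for $l\le k$ and $j\le m$, and call this collection $W$. Let $K_l$ maximize $|\langle w_{lj},u\rangle|$ over $j$, and let $\sigma_l$ be the sign of the maximizing inner product. Define

$$y_{lj}=\bar r\,\sigma_l\,1_{K_l=j}.$$

Entropies and moments of $y$ below are computed for fixed $W$. We show that some $W$ is good.

We use two facts about standard Gaussian vectors $\xi,\xi'$ whose cross-covariance is $\rho$ times the identity. For every measurable set $B$ and every function $\psi$ with $|\psi|\le1$,

$$P(\xi\in B,\xi'\in B)\le P(\xi\in B)^{2/(1+|\rho|)},\qquad|\operatorname{cov}(\psi(\xi),\psi(\xi'))|\le|\rho|. \tag{13}$$

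The first is hypercontractivity (Nelson, 1973). The second is the inequality of Gebelein (1941).

*Step 2: the dependence.* Let $p=P(\bar r>0)$ and $p_{lj}=P(y_{lj}\ne0)$. For fixed $l$, the events $y_{lj}\neq0$ partition the event $\bar r>0$. Describing each output by whether it vanishes, its sign and its magnitude, we get

$$\sum_jH(y_{lj})\le\sum_jp_{lj}\log\frac e{p_{lj}}+p\log2+H(\bar r)\le p\log(2m)+1+H(\bar r).$$

Here $H(\bar r)=O(1)$, since $\bar r/\delta$ is a nonnegative integer of mean at most $1/\delta$.

Consider two independent observations, each conditioned on $\bar r>0$. Let $\chi$ be the probability that they have the same hash $(K_l,\sigma_l)_{l\le k}$. The hash can be read from $y$, and entropy dominates collision entropy. Thus $H(y)\ge-p\log\chi$, and

$$I(y)\le p\log\big((2m)^k\chi\big)+O(1).$$

By Eq. 7, the two directions satisfy $|\langle u,u'\rangle|>\eta$ with probability at most $\kappa/p$. For any other pair, Eq. 13 shows that each of the $k$ independent blocks of $W$ produces a collision with probability at most $(2m)^{-1+2\eta}$. As $\eta T\to0$,

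$$E_W\chi\le\kappa/p+2(2m)^{-k}.$$

With probability at least $1/2$ over $W$, therefore, $(2m)^k\chi\le6e^{(1-\delta)t}/p$. Since $p\log(1/p)\le1$, such a $W$ gives $I(y)\le(1-\delta)t+O(1)$. This is less than $t$ for large $n$, because $t\to\infty$.

*Step 3: the moments.* Put $\alpha=E\bar r^2\ge(1-2\delta)^2$, and let

$$A=\sum_{l,j}E\{\langle w_{lj},x\rangle y_{lj}\}=\sqrt n\,E\Big\{r\bar r\sum_l\max_j|\langle w_{lj},u\rangle|\Big\}.$$

For a fixed unit $u$, the inner sum has mean $k\mu_m$ over $W$. Its variance is at most $k$, by the Gaussian Poincaré inequality. So $A$ has mean $\sqrt n\,k\mu_mE\{r\bar r\}$ and standard deviation at most $\sqrt{nk}\,E\{r\bar r\}$.

Let $S=E\{yy^T\}$. By symmetry, $E_WS$ is $\alpha/m$ times the identity. By Eqs. 13 and 7, each entry of $S$ has variance at most

$$E\{\bar r^2\bar r'^2|\langle u,u'\rangle|\}\le\eta+\kappa\le2\eta,$$

where primes denote an independent copy. Hence $E_W\|S-E_WS\|_F^2\le2k^2m^2\eta=o(m^{-2})$.

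By Chebyshev's inequality and the concentration of Gaussian norms, with probability tending to $1$ we have

$$A\ge(1-o(1))\sqrt n\,k\mu_m\alpha,\quad\|S\|\le(1+o(1))\frac\alpha m,\quad\max_{l,j}\|w_{lj}\|^2\le(1+o(1))n. \tag{14}$$

Fix a $W$ satisfying Eq. 14 and the conclusion of Step 2.

*Step 4: exact decorrelation.* For $\varepsilon\in(0,1)$, the matrix

$$B=\|S\|\,\mathrm{Id}-(1-\varepsilon)S+(1-\varepsilon)^2\,Ey\,Ey^T$$

is positive semidefinite. With probability $\varepsilon$, independently of $x$, replace $y$ by $\varepsilon^{-1/2}B^{1/2}$ times an independent uniform sign vector. The result $\tilde y$ has covariance $\|S\|\,\mathrm{Id}$, and $E\{x\tilde y^T\}=(1-\varepsilon)E\{xy^T\}$.

As $\varepsilon\to0$ with $n$ fixed, $H(\tilde y)\ge(1-\varepsilon)H(y)$ and $H(\tilde y_{lj})\le H(y_{lj})+O(\varepsilon\log(1/\varepsilon))$. So $I(\tilde y)\le t$ for small $\varepsilon$. Eqs. 4 and 14 now give

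$$V(x,\tilde y)\ge(1-o(1))\frac{nk^2\mu_m^2\alpha^2}{km\cdot n\cdot\alpha/m}=(2-o(1))\,\alpha T .$$

Since $\delta$ is arbitrary and $\phi(t+2\log n)\le2(t+2\log n)$, the lower bound follows. (Q.E.D.)

**Proof of Corollary 1.** Let $f(\tau)=\tau+\lambda e^{-2\tau}$ for $\tau\ge0$. Its unique minimizer is $\max\{0,\frac12\log2\lambda\}$, and its minimum is the stated limit.

By Theorem 4, $\inf J\le n\min f$ for every white $x$. For $x^\circ$, Eq. 3 gives $J/n\ge f(I(y)/n)-o(1)$ uniformly in $y$. This proves the limit and part (b).

For (a), $J\le\lambda n$ means that $I(y)\le\lambda V$. Eq. 3 and $\phi(t)\le2t$ then give $(1-2\lambda)V\le2\log N+2C\sqrt V$, and the claim follows. (Q.E.D.)
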